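\documentclass[a4paper]{article}

\usepackage{microtype}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{a4wide}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the $\OPT^{2/3}$ Regret Bound for MTS\\
with Bandit Access to Multiple Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online algorithm for a Metrical Task System has $\ell$ heuristics at its
disposal. It may query one of them per time step, and it learns what a
heuristic pays only after querying it $m$ times in a row.
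\citet{CosaE25} proved that regret $O(\OPT^{2/3})$ is achievable, where $\OPT$
is the cost of the best heuristic. We give a short, self-contained proof with
the same dependence on $\ell$, $m$, and the diameter. Our algorithm works in
rounds of geometrically distributed length, keeps one integer counter per
heuristic, and follows the perturbed leader. It needs no estimate of $\OPT$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\textit{Metrical Task Systems (MTS)} \citep{BorodinLS92} are a common
generalization of Caching, $k$-server, and many other online problems.
An algorithm starts at a point $s_0$ of a metric space $(M,d)$ of
\emph{states}. In step $t=1,\dotsc,T$, it is shown a function
$c_t\colon M\to[0,+\infty]$, picks a state $s_t$, and pays
$d(s_{t-1},s_t)+c_t(s_t)$.

\paragraph{Combining heuristics.}
Suppose that heuristics $H_1,\dotsc,H_\ell$, built for instance from different
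machine-learned predictors, all run on the input. We would like to pay little
more than the one that turns out to be the cheapest. If all their states are
visible, then so are their costs, and \citet{BlumB00} solve the problem using
algorithms for learning from expert advice.

\paragraph{Bandit-feedback setting.}
\citet{CosaE25} allow only one query per step. Two things then become
difficult. A heuristic's cost includes its movement, so measuring it takes
several consecutive queries, and two measurements cannot overlap. Also, while
one heuristic is being measured, the algorithm has to serve the input without
seeing the heuristic it wants to follow. It cannot afford even a constant
penalty per measurement, because $T$ may be arbitrarily large compared with the
cost of the best heuristic.

\subsection{Our Results}

Let $m\geq2$. Under \emph{$m$-delayed bandit access}, the algorithm queries at
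most one heuristic per step. A query to $H_i$ at time $t$ returns the current
state of $H_i$ if all the queries at times $t-m+2,\dotsc,t$ went to $H_i$, and
returns nothing otherwise. We give a new proof of the main theorem of
\citet{CosaE25}.

\begin{theorem}
\label{thm:intro}
Fix $D$, $\ell$, and $m\geq2$. For every MTS of diameter $D$, there is an
algorithm with $m$-delayed bandit access to $\ell$ heuristics whose cost
satisfies
\[
\E[\ALG]\leq\OPT+O\big(\OPT^{2/3}\big),
\]
where $\OPT$ is the cost of the best heuristic on the input.
\end{theorem}

As in the original, this is an asymptotic statement for large $\OPT$.
We prove it in an explicit form valid for all values of the parameters
(Theorem~\ref{thm:main}): the regret is
\[
O\big(\Lambda^{1/3}\OPT^{2/3}+\Lambda\big),
\qquad\text{where }\Lambda:=Dm^2\ell\ln\ell .
\]
The first term is the bound in Theorem~3.9 of \citet{CosaE25}. It dominates the
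second term when $\OPT>\Lambda$, which their choice of learning rate requires.

The parameters of their algorithm depend on $\OPT$. Their Appendix~D removes
this dependence by assuming that one of the heuristics is $R$-competitive, and
loses a factor $R^{2/3}$. Our algorithm needs neither the value of $\OPT$ nor
such an assumption. We do not revisit their lower bound or their extension to
benchmarks that switch between heuristics.

\subsection{Related Work}

The closest work is that of \citet{CosaE25}, which contains the only earlier
proof of Theorem~\ref{thm:intro} known to us. It builds on
\citet{AntoniadisCEPS23}, in whose model a query also reveals the cost of the
heuristic. From these two papers we keep the overall plan: occasionally measure
a uniformly random heuristic, and meanwhile serve the input near the last known
state of the heuristic being followed. Our rule for serving a task near a given
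state is Follow the Prediction of \citet{AntoniadisCEPS20}.

\citet{AroraDT12} obtained regret $O(T^{2/3})$ against memory-bounded
adversaries using blocks of fixed length. The exponent is optimal already for
bandits with switching costs \citep{DekelDKP14}, and \citet{Gan26} recently
determined the exact order of the regret for that problem. Blocks with random
endpoints were used by \citet{DekelHK14} and \citet{CesaBianchiCCGM22}.
The latter, like us, learn from the end of a block and compare the steps after
a block boundary with the action played before it. All these bounds are in
terms of $T$.

Our other tools are also known. Follow the Perturbed Leader is due to
\citet{Hannan57} and \citet{KalaiV05}. Estimating a sum by its term at a
geometric time is standard in reinforcement learning \citep{KakadeL02}.
Replacing a number in $[0,1]$ by a coin flip appears, for example, in
\citet{AgrawalG12}. Doubling based on the estimated performance of the best
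action was used by \citet{AuerCBFS02} and \citet{CesaBianchiLS05}.
Our contribution is a way of combining them that makes the analysis short.
Everything we use is proved below.

\section{Notation and Preliminaries}
\label{sec:prelim}

We assume $\ell\geq2$ and $0<D<\infty$. The state of $H_i$ at time $t$ is
$s_t^i$, with $s_0^i=s_0$, and its cost in that step is
$f_t(i):=d(s_{t-1}^i,s_t^i)+c_t(s_t^i)$. Thus $\OPT=\min_i\sum_tf_t(i)$, which
we may assume to be finite. The \emph{regret} is $\E[\ALG]-\OPT$. As in
\citet{CosaE25}, the adversary is oblivious: all $c_t$ and $s_t^i$ are fixed in
advance.

\paragraph{Lipschitz cost functions.}
We first modify the input so that staying in place is safe. A function $c$ is
\emph{$2$-Lipschitz} if $c(x)\leq c(y)+2d(x,y)$ for all $x,y\in M$.

\begin{proposition}
\label{prop:lipschitz}
The cost functions can be replaced online by $2$-Lipschitz functions with values
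in $[0,2D]$, keeping the states of the heuristics, so that $\OPT$ does not
increase and any algorithm with regret $r$ on the new input gives one with the
same queries and regret at most $r+D$ on the original input.
\end{proposition}
\begin{proof}
Let $\mu_t:=\inf_sc_t(s)$ and
\[
\bar c_t(x):=\inf_{s\in M}\big(c_t(s)+2d(x,s)\big)-\mu_t .
\]
This function is $2$-Lipschitz and has values in $[0,2D]$. Since
$\bar c_t\leq c_t-\mu_t$, the cost of every heuristic drops by at least
$\sum_t\mu_t$. When the algorithm for the new input picks $x_t$, we serve $c_t$
at a state $s_t$ attaining the infimum in $\bar c_t(x_t)$ up to $2^{-t}D$.
By the triangle inequality, our total movement is at most
$\sum_t\big(d(x_{t-1},x_t)+2d(x_t,s_t)\big)$, where $x_0=s_0$. So we pay at most
$\sum_t\mu_t+D$ more than that algorithm.
\end{proof}

From now on, the cost functions are of this form, and we choose the unit of
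cost so that $D=1/3$. Then \emph{every step of every solution costs at most
$1$}. We also extend the input forever by setting $c_t=0$ and $s_t^i=s_T^i$ for
$t>T$. This leaves $\OPT$ unchanged and can only increase $\ALG$.

\paragraph{Following the perturbed leader.}
Let $Z_1,\dotsc,Z_\ell$ be independent exponential random variables of mean $1$,
and let $\lambda:=\lceil1+\ln\ell\rceil$. Then
$\E[\max_iZ_i]\leq\int_0^\infty\min\{1,\ell e^{-z}\}\,dz\leq\lambda$.
The next statement and its proof are a special case of the analysis of
\citet{KalaiV05}.

\begin{proposition}
\label{prop:fpl}
Let $b>0$. Counters $N(1),\dotsc,N(\ell)$ start at zero and undergo a fixed
finite sequence of unit increments, one counter at a time. At any moment, the
\emph{leader} is the index minimizing $N(i)-bZ_i$. Let $S$ be the number of
increments applied to the current leader, and let $L$ be the smallest counter
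at the end. Then $\E[S]\leq e^{1/b}(L+b\lambda)$.
\end{proposition}
\begin{proof}
Ties have probability zero. The quantity $\Phi:=\min_i(N(i)-bZ_i)$ never
decreases, and it grows by at most $L+b\max_iZ_i$ in total. Consider an
increment of $N(i)$ and fix all $Z_j$ with $j\neq i$. There is a threshold $z$
such that $i$ leads before the increment exactly when $Z_i>z$. If $Z_i>z+1/b$,
then $i$ also leads afterwards, and $\Phi$ grows by $1$. For every real $z$, we
have $\Pr[Z_i>z]\leq e^{1/b}\Pr[Z_i>z+1/b]$. So the probability that this
increment counts towards $S$ is at most $e^{1/b}$ times the expected growth of
$\Phi$. Summing over the increments proves the claim.
\end{proof}

\section{Algorithm with Rounds of Geometric Length}
\label{sec:UB}

\subsection{Basic Approach and Comparison to the Original Proof}

\citet{CosaE25} analyze their algorithm one time step at a time. Whether a step
can be measured depends on the recent past, so their loss estimates are biased.
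Their Lemmas~3.5--3.8 control the bias by conditioning on the position of the
previous measurement and using the stability of the HEDGE algorithm. Further
arguments round the distributions of HEDGE and bound the random lengths of the
periods in which the followed heuristic is invisible. We avoid these steps as
follows.

\begin{itemize}
\item We analyze one round at a time. A round has $2m$ initial steps and then a
geometric number of further steps. The cost of its last step, suitably scaled,
is an unbiased estimate of the cost of all these further steps. The initial
steps are charged to the previous round.
\item We see the followed heuristic in every round, so we never go without its
state for more than $2m$ steps. The cost of these gaps has a deterministic
bound.
\item A measurement results in at most one \emph{strike} against the measured
heuristic. A perturbed leader loses its place only when it is struck, so one
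quantity, the number of strikes against the leader, accounts for following,
measuring, and switching. There are no distributions to round.
\end{itemize}

\subsection{Description}

Algorithm~\ref{alg:main} runs in \emph{phases} $k=1,2,\dotsc$, and each
iteration of its inner loop is a \emph{round}. To \emph{wait} means to stay in
the current state. Every random draw uses fresh randomness.

\begin{algorithm2e}[ht]
\DontPrintSemicolon
\caption{Following the perturbed leader in rounds of geometric length}
\label{alg:main}
draw $Z_1,\dotsc,Z_\ell$ from the exponential distribution of mean $1$\;
\For{$k=1,2,\dotsc$}{
  $p:=1/(m^22^k)$, and $N(i):=0$ for all $i$\;
  \While{$\min_iN(i)<\lambda4^k$}{
    let the leader $i$ be the index minimizing $N(i)-2^kZ_i$\;
    draw $G\geq1$ with $\Pr[G=u]=p(1-p)^{u-1}$, and $j$ uniformly from
      $\{1,\dotsc,\ell\}$\;
    for $m$ steps, query $H_i$ and wait\;
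    for $G$ steps, query $H_i$ and move to its state\;
    for $m$ steps, query $H_j$ and wait; let $\tau$ be the last of these steps\;
    with probability $f_\tau(j)$, increase $N(j)$ by $1$\tcp*{strike against $H_j$}
  }
}
\end{algorithm2e}

The algorithm respects $m$-delayed bandit access. The first $m$ queries of a
round make the leader visible during the next $G$ steps. The last $m$ queries
reveal $s_{\tau-1}^j$ and $s_\tau^j$, and hence $f_\tau(j)\in[0,1]$.

\subsection{Analysis}

There are no strikes after time $T$, so there is a last phase $K\leq T+1$.
Sums over $k$ run from $1$ to $K$. Let $S_k$ be the number of rounds of phase
$k$ that strike their own leader, and let $L_k$ be the final value of
$\min_iN(i)$ in that phase. Then $L_k\leq\lambda4^k$, with equality if $k<K$.

Let $i_n$ be the leader of round $n$, and let $\tau_n$ be the last step of that
round, with $\tau_0=0$. The first $2m$ steps of the round form its \emph{head}.
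The remaining steps, from $a_n:=\tau_{n-1}+2m+1$ to $\tau_n$, form its
\emph{body}. We define
\[
A_n(i):=\sum_{t=a_n}^{\tau_n}f_t(i),
\qquad
B_n(i):=\sum_{\substack{t\geq a_n\\ \tau_n-m<t\leq\tau_n+2m}}f_t(i).
\]
Thus $A_n$ covers the body of round $n$, while $B_n$ covers the waiting steps of
this body together with the head of round $n+1$. Our first lemma holds for every
outcome of the random choices.

\begin{lemma}
\label{lem:cost}
$\displaystyle
\ALG\leq\sum_n\big(A_n(i_n)+5mB_n(i_n)\big)+10m^2\sum_k(S_k+1)$.
\end{lemma}
\begin{proof}
Let $y_0:=s_0$ and $y_t:=s_t^{i_n}$ for $t$ in round $n$. This is the path of
the leaders, and its cost in step $t$ is $g_t:=d(y_{t-1},y_t)+c_t(y_t)\leq1$.
The algorithm visits a subsequence of this path, so its total movement is no
larger. When it is not waiting, it is at $y_t$. At a step $t$ of a maximal
interval $W$ of waiting steps, it is within distance $\sum_{u\in W}g_u$ of
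$y_t$, so it pays at most $c_t(y_t)+2\sum_{u\in W}g_u$ to serve $c_t$.
Since $|W|\leq2m$,
\[
\ALG\leq\sum_tg_t+4m\sum_{t\text{ waiting}}g_t
\leq\sum_{t\text{ in a body}}g_t
+5m\sum_{\substack{t\text{ waiting or}\\\text{in a head}}}g_t .
\]
We have $g_t=f_t(i_n)$ in the body of round $n$, and also in the head of round
$n+1$ if $i_{n+1}=i_n$. These steps contribute at most
$\sum_n(A_n(i_n)+5mB_n(i_n))$.

Every remaining head belongs to the first round or to a round with a changed
leader, and contributes at most $5m\cdot2m$. Such a round either starts a phase
or directly follows a strike against the leader. Hence there are at most
$\sum_k(S_k+1)$ of them.
\end{proof}

Next, we express both $\OPT$ and $\ALG$ in terms of strikes.

\begin{lemma}
\label{lem:strikes}
We have
\begin{align}
\OPT&\geq\ell m^2\,\E\Big[\sum_k2^kL_k\Big],\label{eq:opt}\\
\E[\ALG]&\leq\ell m^2\,\E\Big[\sum_k\big((2^k+40)S_k+10\big)\Big].
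\label{eq:alg}
\end{align}
\end{lemma}
\begin{proof}
Write $\E_n$ and $\Pr_n$ for conditioning on $Z_1,\dotsc,Z_\ell$ and on all
rounds before round $n$. This fixes $a_n$, $i_n$, the phase $k$, and
$p=1/(m^22^k)$. For $t\geq a_n$, let
$\pi_t:=\Pr_n[\tau_n=t]=p(1-p)^{t-a_n}$. Round $n$ strikes $H_i$ with
conditional probability
\[
q_n(i):=\frac1\ell\sum_{t\geq a_n}\pi_tf_t(i).
\]
For every $t\geq a_n$, we have
\[
\Pr\nolimits_n[\tau_n\geq t]=\pi_t/p
\qquad\text{and}\qquad
\Pr\nolimits_n[t-2m\leq\tau_n<t+m]\leq6m\,\pi_t .
\]
Indeed, the second event allows at most $3m$ values of $\tau_n$, each of
probability at most $(1-p)^{-2m}\pi_t$, and $(1-p)^{2m}\geq1-2mp\geq1/2$.
The two events say that step $t$ is counted in $A_n$ and in $B_n$,
respectively. Multiplying by $f_t(i)$ and summing over $t$ gives
\begin{equation}
\label{eq:round}
\E_n[A_n(i)]=\ell m^22^k\,q_n(i),
\qquad
\E_n[B_n(i)]\leq6\ell m\,q_n(i).
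\end{equation}

We now take expectations in \eqref{eq:round} and sum over the rounds. If $H_i$
is the best heuristic, then $\sum_nA_n(i)\leq\OPT$ and $H_i$ is struck at least
$L_k$ times in phase $k$. This proves \eqref{eq:opt}. Taking $i=i_n$ instead,
we get
\[
\E\Big[\sum_n\big(A_n(i_n)+5mB_n(i_n)\big)\Big]
\leq\ell m^2\,\E\Big[\sum_k(2^k+30)S_k\Big],
\]
and Lemma~\ref{lem:cost} gives \eqref{eq:alg}.
\end{proof}

It remains to compare $S_k$ with $L_k$. The result implies
Theorem~\ref{thm:intro}.

\begin{theorem}
\label{thm:main}
Let $\ell,m\geq2$. On every MTS input of diameter $D$,
Algorithm~\ref{alg:main}, applied through Proposition~\ref{prop:lipschitz},
satisfies
\[
\E[\ALG]\leq\OPT
+O\big((D\ell\ln\ell)^{1/3}m^{2/3}\,\OPT^{2/3}+Dm^2\ell\ln\ell\big),
\]
where the hidden constant is absolute.
\end{theorem}
\begin{proof}
The lengths of the rounds, the strikes, and the phases are generated without
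reference to the leader, so they are jointly independent of
$Z_1,\dotsc,Z_\ell$. Condition on them, and write $\E_Z$ for the remaining
expectation. We apply Proposition~\ref{prop:fpl} to phase $k$ with $b=2^k$.
Since $e^{1/b}\leq1+2/b\leq2$ and $L_k\leq\lambda4^k$, we obtain
$\E_Z[S_k]\leq L_k+4\lambda2^k$, and therefore
\[
\E_Z\big[(2^k+40)S_k+10\big]\leq2^kL_k+O(\lambda4^k).
\]
Put $\Gamma:=\ell m^2\lambda$. Summing over the phases and using both parts of
Lemma~\ref{lem:strikes}, we get
\[
\E[\ALG]\leq\OPT+O(\Gamma)\,\E\big[4^{K-1}\big].
\]
If $K>1$, then phase $K-1$ was completed, so $2^{K-1}L_{K-1}=\lambda8^{K-1}$.
Hence \eqref{eq:opt} gives $\E[8^{K-1}]\leq1+\OPT/\Gamma$. By Jensen's
inequality, $\E[4^{K-1}]\leq(1+\OPT/\Gamma)^{2/3}\leq1+(\OPT/\Gamma)^{2/3}$, so
\[
\E[\ALG]\leq\OPT+O\big(\Gamma^{1/3}\OPT^{2/3}+\Gamma\big).
\]
Returning to the original unit of cost replaces $\Gamma$ by
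$3D\Gamma=O(Dm^2\ell\ln\ell)$. By Proposition~\ref{prop:lipschitz}, returning to
the original cost functions adds at most $D$ to the regret and does not decrease
$\OPT$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Agrawal and Goyal(2012)]{AgrawalG12}
S.~Agrawal and N.~Goyal.
Analysis of Thompson sampling for the multi-armed bandit problem.
In \emph{COLT}, 2012.

\bibitem[Antoniadis et~al.(2020)]{AntoniadisCEPS20}
A.~Antoniadis, C.~Coester, M.~Eli\'a\v{s}, A.~Polak, and B.~Simon.
Online metric algorithms with untrusted predictions.
In \emph{ICML}, 2020. arXiv:2003.02144.

\bibitem[Antoniadis et~al.(2023)]{AntoniadisCEPS23}
A.~Antoniadis, C.~Coester, M.~Eli\'a\v{s}, A.~Polak, and B.~Simon.
Mixing predictions for online metric algorithms.
In \emph{ICML}, 2023. arXiv:2304.01781.

\bibitem[Arora et~al.(2012)]{AroraDT12}
R.~Arora, O.~Dekel, and A.~Tewari.
Online bandit learning against an adaptive adversary: from regret to policy regret.
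In \emph{ICML}, 2012.

\bibitem[Auer et~al.(2002)]{AuerCBFS02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire.
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem[Blum and Burch(2000)]{BlumB00}
A.~Blum and C.~Burch.
On-line learning and the metrical task system problem.
\emph{Machine Learning}, 39(1), 2000.

\bibitem[Borodin et~al.(1992)]{BorodinLS92}
A.~Borodin, N.~Linial, and M.~E. Saks.
An optimal on-line algorithm for metrical task system.
\emph{Journal of the ACM}, 39(4), 1992.

\bibitem[Cesa-Bianchi et~al.(2005)]{CesaBianchiLS05}
N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz.
Minimizing regret with label efficient prediction.
\emph{IEEE Transactions on Information Theory}, 51(6), 2005.

\bibitem[Cesa-Bianchi et~al.(2022)]{CesaBianchiCCGM22}
N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, C.~Gentile, and Y.~Mansour.
Nonstochastic bandits with composite anonymous feedback.
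\emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2112.02866.

\bibitem[Co\c{s}a and Eli\'a\v{s}(2025)]{CosaE25}
M.~G. Co\c{s}a and M.~Eli\'a\v{s}.
Learning-augmented algorithms for MTS with bandit access to multiple predictors.
In \emph{ICML}, 2025. Statement numbers refer to arXiv:2506.05479.

\bibitem[Dekel et~al.(2014a)]{DekelDKP14}
O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres.
Bandits with switching costs: $T^{2/3}$ regret.
In \emph{STOC}, 2014. arXiv:1310.2997.

\bibitem[Dekel et~al.(2014b)]{DekelHK14}
O.~Dekel, E.~Hazan, and T.~Koren.
The blinded bandit: learning with adaptive feedback.
In \emph{NIPS}, 2014.

\bibitem[Gan(2026)]{Gan26}
C.~Gan.
Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret.
arXiv:2611.29438, 2026.

\bibitem[Hannan(1957)]{Hannan57}
J.~Hannan.
Approximation to Bayes risk in repeated play.
In \emph{Contributions to the Theory of Games}, volume~3, 1957.

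\bibitem[Kakade and Langford(2002)]{KakadeL02}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{ICML}, 2002.

\bibitem[Kalai and Vempala(2005)]{KalaiV05}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems.
\emph{Journal of Computer and System Sciences}, 71(3), 2005.

\end{thebibliography}

\end{document}
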